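# Extending self-concordant functions to the whole space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen extended $-\log x$ from $x\ge\epsilon$ to a self-concordant function on the real line, in order to compute empirical likelihood. This paper treats every self-concordant function on a domain in $\mathbb R^d$ that has a positive definite Hessian and blows up at the boundary. We find exactly which subsets of the domain allow an extension to $\mathbb R^d$ with some finite self-concordance constant, and show that the constant can then be taken to be 5. If in addition the set is compact, or the function is a logarithmically homogeneous barrier, then every constant above the usual value 2 is possible. An example on an unbounded set shows that 2 itself can be impossible. For hyperbolic barriers, and for the entropic barrier of any proper cone, we attain 2 on the natural analogue of $[\epsilon,\infty)$.

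## 1 Introduction

This paper determines when a self-concordant function can be left unchanged on part of its domain and made finite and self-concordant on all of $\mathbb R^d$. Self-concordance with constant $C$ means that $|F'''|\le C(F'')^{3/2}$ along every line, and the usual constant is $C=2$. We always require as well that the Hessian be positive definite and that $F$ blow up at the boundary of its domain. An extension lets a damped Newton iteration start anywhere and keep its convergence guarantee.

The main theorem of Owen (2012) gives one such extension. It continues $-\log x$ to the left of $\epsilon>0$ by its quartic Taylor polynomial, and the result has $C=2$. That covers sums of logarithms of affine functions, including the dual objective of empirical likelihood.

We replace $-\log x$ by an arbitrary self-concordant $F$, and $[\epsilon,\infty)$ by an arbitrary subset $S$ of its domain.

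- An extension with some finite constant exists if and only if an explicit growth condition holds on $S$. In that case one exists with $C=5$, in every dimension (Theorem 2).
- Every $C>2$ is possible when the gradient and Hessian are bounded on $S$, as they are for compact $S$. For a logarithmically homogeneous barrier, every $C>2$ is possible as soon as its values and gradients on $S$ have a finite convex extension (Theorem 2 and Corollary 1).
- The last statement is sharp. It fails at $C=2$ for $-\log x_1-\log x_2$ on an unbounded closed convex set (Theorem 3).
- For two large classes of barriers, $C=2$ is attained on the conic analogue of $[\epsilon,\infty)$ (Theorem 4). Every proper cone has a barrier in one of these classes. Owen's function is the case $d=1$, $k=4$ of our formula.

Quadratic continuations of the logarithm appear in Ben-Tal and Zibulevsky (1997) and Owen (2001), and continuations of higher order are offered in Kostyrka's R package `smoothemplik`. Peña and Sendov (2007) pass from a separable self-concordant function to the corresponding function of matrix eigenvalues, losing a universal factor that they bound by 22. That carries Owen's function over to $-\log\det$ with a larger constant, but it does not reach general barriers.

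There is also a literature on extensions that preserve convexity. Schulz and Schwartz (1979) treat finite extensions, and Azagra and Mudarra (2019a,b) and Mudarra (2026) treat smooth ones. Those results do not control the ratio $|F'''|/(F'')^{3/2}$. We know of no earlier extension theorem that controls it for general self-concordant functions.

Several of our tools are borrowed. We regularize a function by adding a term to its conjugate, as in Nesterov (2005). The cutoff in Lemma 1 is the Whitney construction for slowly varying metrics (Hörmander, 1983, Section 1.4). Lemmas 2 and 3 adapt the epigraph and compatibility calculations of Nesterov and Nemirovskii (1994, Chapter 5) and Nesterov (2018, Chapter 5).

The paper is arranged as follows. Section 2 recalls the empirical likelihood problem. Section 3 collects facts about self-concordance and treats Taylor continuations of every degree $k\ge3$. Section 4 proves the main result and gives the example. Section 5 constructs the extensions with $C=2$, and Section 6 notes what remains open.

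## 2 Empirical likelihood optimization

Let $Z_1,\dots,Z_n$ be observations centered at a hypothesized mean. The log empirical likelihood ratio for that mean is the infimum of

$$f(\lambda)=-\sum_{i=1}^n\log(1+Z_i^{\mathsf T}\lambda).$$

At a minimizer, the weights $1/(n(1+Z_i^{\mathsf T}\lambda))$ sum to one, so each $1+Z_i^{\mathsf T}\lambda$ is at least $1/n$ (Owen, 2001). The logarithm may therefore be altered below $1/n$ before seeing the data.

This is a special case of minimizing

$$f(\lambda)=F(x_0+Z\lambda),\tag{1}$$

where $F$ is a barrier for a cone, $x_0$ is interior to the cone, and the matrix $Z$ has full column rank. Section 5.2 shows that in this generality too, the optimal point $x_0+Z\lambda$ lies in a set that does not depend on $Z$.

## 3 Self concordance

We write $|\cdot|$ for the Euclidean norm and its operator norm. The $j$th derivative of $F(x+th)$ at $t=0$ is $F^{(j)}(x)[h]$. When the line is understood, we use dots for these derivatives.

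A function $F$ on a nonempty open convex set $\Omega\subseteq\mathbb R^d$ is *$C$-self-concordant* if it has three continuous derivatives, has a positive definite Hessian, tends to $\infty$ at every boundary point of $\Omega$, and satisfies

$$|F'''(x)[h]|\le C\|h\|_x^3,\qquad\text{where }\ \|h\|_x=F''(x)[h]^{1/2}.\tag{2}$$

*Self-concordant* means $C=2$. For $d=1$ and $C=2$, inequality (2) says that $(F'')^{-1/2}$ has slope at most 1 in absolute value. We set $F=\infty$ off $\Omega$, and put $E(x,\rho)=\{y:\|y-x\|_x<\rho\}$.

The following facts are in Nesterov and Nemirovskii (1994, Chapter 2).

**(P1)** Inequality (2) is preserved by sums and affine substitutions. Multiplying $F$ by $a>0$ changes $C$ to $C/\sqrt a$.

**(P2)** If $F$ is self-concordant, then $E(x,1)\subseteq\Omega$. If also $\|y-x\|_x\le\rho<1$, then $(1-\rho)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-\rho)$.

**(P3)** If $F$ is $C$-self-concordant, then $F^*(s)=\sup_x\{s^{\mathsf T}x-F(x)\}$ is finite exactly on the open convex set $\Omega^*=\nabla F(\Omega)$. It is $C$-self-concordant there, and $F^{**}=F$. At $s=\nabla F(x)$,

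$$\nabla F^*(s)=x,\qquad \nabla^2F^*(s)=\nabla^2F(x)^{-1},\qquad (F^*)'''(s)[\nabla^2F(x)h]=-F'''(x)[h].$$

By (P2), a linear function $u$ that is positive on the domain of a self-concordant function satisfies

$$|u(h)|\le u(x)\|h\|_x.\tag{3}$$

### 3.1 Conic barriers

A proper cone $K$ is a closed convex cone with nonempty interior that contains no line. A *conic barrier* is a self-concordant function on $\Omega=\operatorname{int}K$ that is logarithmically homogeneous, meaning $F(tx)=F(x)-\nu\log t$ for $t>0$. Differentiating that identity gives

$$-\nabla F(x)^{\mathsf T}x=\|x\|_x^2=\nu.$$

The set $\Omega^*$ consists of those $s$ with $s^{\mathsf T}v<0$ for all nonzero $v\in K$ (Nesterov and Nemirovskii, 1994, Chapter 2). Applying (3) to $F^*$, with $u(s)=-s^{\mathsf T}v$ and direction $\nabla^2F(x)v$, gives

$$\|v\|_x\le-\nabla F(x)^{\mathsf T}v,\qquad v\in K.\tag{4}$$

The cone contains a basis, and it contains a ball around any $e\in\Omega$. So there are positive constants $c_K$ and $c_e$ with

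$$|\nabla^2F(x)|^{1/2}\le c_K|\nabla F(x)|,\qquad -s^{\mathsf T}e\ge c_e|s|\quad(s\in\Omega^*).\tag{5}$$

### 3.2 Approximate negative logarithms

Let $L_k(x)=-\log x$ for $x\ge1$, and let $L_k(1-y)=\sum_{j=1}^ky^j/j$ for $y\ge0$. The Taylor continuation with its knot at $\epsilon$ is $L_k(x/\epsilon)-\log\epsilon$. Owen's theorem is the case $k=4$ of the following result.

**Theorem 1.** *For every $k\ge3$, the function $L_k$ is self-concordant on $\mathbb R$, and $L_k'''\le0$.*

*Proof.* The function has three continuous derivatives, and only the points $1-y$ with $y>0$ need checking. Define a symmetric matrix with indices $0\le a,b\le k-2$ by $A_{ab}=y^{(a+b)/2}$ if $a+b\le k-2$, and $A_{ab}=0$ otherwise. Then

$$L_k''(1-y)=\sum_{j=0}^{k-2}(j+1)y^j=\operatorname{tr}A^2>0,$$

and

$$0\le-\tfrac12L_k'''(1-y)=\sum_{a+b+c\le k-3}y^{a+b+c}\le\operatorname{tr}A^3\le(\operatorname{tr}A^2)^{3/2}.\qquad\square$$

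The 2012 report sets $L_3$ aside as nonconvex. In fact the cubic polynomial loses convexity only to the right of the knot, where it is not used.

## 4 Self-concordant extensions

Let $F$ be self-concordant on $\Omega$ and let $S\subseteq\Omega$ be nonempty. A *$C$-extension of $F$ from $S$* is a $C$-self-concordant function $G$ on $\mathbb R^d$ such that $G\le F$ everywhere and $G=F$ on an open set containing $S$.

A convex function is finite everywhere when its conjugate grows faster than linearly. We will obtain that growth by increasing $F^*$ away from $\nabla F(S)$.

### 4.1 Three lemmas

The first lemma shows that a term which is small near a set can be removed there.

**Lemma 1.** *For each $m\ge1$ and $C>2$ there is a $\delta>0$ with the following property. Let $H$ be self-concordant on $D\subseteq\mathbb R^m$, and use its norms and ellipsoids. Let $T\subseteq D$ and $T^+=\bigcup_{z\in T}E(z,1/2)$. Suppose that $B_0\ge0$, that $H+B_0$ is $C$-self-concordant on an open convex set $D'$ with $T^+\subseteq D'\subseteq D$, and that*

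$$|B_0^{(j)}(z)[h]|\le\delta\qquad\text{for } z\in T^+,\ \|h\|_z=1,\ 0\le j\le3.\tag{6}$$

*Then $H+B$ is $C$-self-concordant on $D'$ for some $B\ge0$ that vanishes on an open set containing $T$.*

*Proof.* Choose a maximal family of points $z_i\in T$ for which the sets $E(z_i,1/10)$ are disjoint. For each $z\in T$, the set $E(z,1/10)$ meets one of them. Using (P2) twice gives $\|z-z_i\|_{z_i}<0.1+0.1/0.9^2<1/4$. So the sets $E(z_i,1/4)$ cover $T$.

For $z\in D$ let $I(z)=\{i:z\in E(z_i,1/2)\}$. If $i\in I(z)$, then the norms at $z$ and $z_i$ agree within a factor of 2. In the norm at $z$, the balls of radius $1/20$ around these $z_i$ are therefore disjoint, and their centers are within distance 1 of $z$. Comparing volumes shows that $I(z)$ has at most $21^m$ elements. Moreover, if $E(z_i,1/3)$ meets $E(z,1/20)$, then $\|z-z_i\|_{z_i}<\frac13+\frac32\cdot\frac1{19}<\frac12$, so $i\in I(z)$.

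Fix a smooth $\chi$ with values in $[0,1]$, equal to 0 on $(-\infty,1/16]$ and to 1 on $[1/9,\infty)$. Put

$$\kappa(z)=\prod_i\chi\bigl(\|z-z_i\|_{z_i}^2\bigr),\qquad B=\kappa B_0.$$

Near $z$, only the factors with $i\in I(z)$ differ from 1. Hence $\kappa$ is smooth, and its first three derivatives in directions with $\|h\|_z=1$ are bounded in terms of $m$ alone. It vanishes on every $E(z_i,1/4)$.

Near a point outside $T^+$ we have $B=B_0$. At a point of $T^+$, the second and third derivatives of $B$ in unit directions have size at most $A_m\delta$, where $A_m$ depends only on $m$. It suffices to choose $\delta$ so that $A_m\delta<1$ and $2+A_m\delta\le C(1-A_m\delta)^{3/2}$. Finally, $0\le B_0-B\le\delta$, so $H+B$ still blows up at the boundary of $D'$. $\square$

The second lemma introduces a variable $\zeta$ that stands in for the value of the conjugate.

**Lemma 2.** *Let $\Phi$ be self-concordant and let $0<\eta\le1/3$. With $g=\zeta-\Phi(s)$, the function*

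$$H(s,\zeta)=\Phi(s)-\eta^{-2}\log g+\eta\zeta\tag{7}$$

*is self-concordant on $D=\{(s,\zeta):\zeta>\Phi(s)\}$. Along every line, $\ddot\Phi\le\ddot H$ and $|\dot g|/g\le\eta\ddot H^{1/2}$.*

*Proof.* Define $a,b,c\ge0$ by $a^2=\ddot\Phi$, $b^2=\ddot\Phi/(\eta^2g)$ and $c=|\dot g|/(\eta g)$. Then $\ddot H=a^2+b^2+c^2$. This is positive in every nonzero direction, and it gives the last two assertions. Scale the direction so that $\ddot H=1$. Then

$$|\dddot H|\le2a(a^2+b^2)+3\eta b^2c+2\eta c^3\le2a+(1-a^2)\le2.$$

Along a sequence approaching a boundary point of $D$, the values $\Phi(s)<\zeta$ stay bounded above. The limit of $s$ is thus in the domain of $\Phi$, so $g\to0$ and $H\to\infty$. $\square$

The third lemma concerns a term that confines $s$ to a ball whose radius grows just less than linearly in $\zeta$. For exponents $p_j\in[24/25,1)$ and for $\zeta>1$, put

$$r(\zeta)=\eta\sum_{j=1}^\infty2^{-j}\zeta^{p_j},\qquad U(s,\zeta)=-\log\Bigl(1-\frac{|s|^2}{r(\zeta)^2}\Bigr).\tag{8}$$

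The function $r$ is smooth, increasing and concave. It satisfies $r(\zeta)\le\eta\zeta$, and $r(\zeta)/\zeta\to0$ as $\zeta\to\infty$ by dominated convergence.

**Lemma 3.** *Take any line through a point with $|s|<r(\zeta)$, and let $\tau=|\dot\zeta|/\zeta$. There is a number $V\ge0$ such that, at that point,*

$$\ddot U\ge V^2-\tau^2,\qquad|\dddot U|\le2V^3+\tfrac{10}3\tau V^2+2\tau^3.$$

*Proof.* Let $\mu$ and $\beta$ be the averages of $p_j$ and of $p_j(1-p_j)$, with weights proportional to $2^{-j}\zeta^{p_j}$. Then $\beta\le1/25$, and $\beta\le\mu(1-\mu)$ by Jensen's inequality. Termwise differentiation gives

$$|\dot r|=\mu\tau r,\qquad\ddot r=-\beta\tau^2r,\qquad|\dddot r|\le2\tau|\ddot r|.\tag{9}$$

So the second derivative of $\log r$ is $-(\beta+\mu^2)\tau^2\ge-\tau^2$. Its third derivative has size at most

$$(2\beta+3\mu\beta+2\mu^3)\tau^3\le\bigl(2\mu+\mu^2(1-\mu)\bigr)\tau^3\le2\tau^3.$$

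Now write $U=W+\log r$, where $W=-\log\omega$, $\omega=r(1-|v|^2)$ and $v=s/r$. Since $s=rv$ is affine along the line, $r\ddot v=-\ddot rv-2\dot r\dot v$. It follows that

$$\ddot\omega=\ddot r(1+|v|^2)-2r|\dot v|^2,\qquad
\dddot\omega=\dddot r(1+|v|^2)+6\ddot r\,v^{\mathsf T}\dot v+6\dot r|\dot v|^2.$$

Both terms of $\ddot\omega$ are nonpositive. By (9), the first and last terms of $\dddot\omega$ together have size at most $3\tau|\ddot\omega|$. Because $|v|<1$ and $|\ddot r|\le\tau^2r/25$, the middle term satisfies

$$6|\ddot r||v||\dot v|\le\tfrac35\tau\bigl(|\ddot r||v|^2+r|\dot v|^2\bigr)\le\tfrac3{10}\tau|\ddot\omega|.$$

Thus $|\dddot\omega|\le\frac{10}3\tau|\ddot\omega|$. Put $b=|\dot\omega|/\omega$, $c=|\ddot\omega|/\omega$ and $V^2=\ddot W=b^2+c$. Then

$$|\dddot W|\le2b^3+3bc+\tfrac{10}3\tau c\le2V^3+\tfrac{10}3\tau V^2.$$

Adding the bounds for $\log r$ completes the proof. $\square$

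### 4.2 The extension theorem

Fix any $x_0\in\Omega$ and define

$$N(x)=|\nabla F(x)|+|\nabla^2F(x)|^{1/2},\qquad\Delta(x)=F(x_0)-F(x)-\nabla F(x)^{\mathsf T}(x_0-x).$$

Here $\Delta(x)\ge0$ is the gap at $x_0$ between $F$ and its tangent plane at $x$. The growth condition is

$$\sup_{x\in S}\bigl(MN(x)-\Delta(x)\bigr)<\infty\qquad\text{for every }M>0.\tag{10}$$

**Theorem 2.** *Let $F$ be self-concordant on $\Omega\subseteq\mathbb R^d$, and let $S$ be any nonempty subset of $\Omega$.*

*(a) Suppose that for some $C<\infty$, a $C$-self-concordant function on $\mathbb R^d$ has the same value, gradient and Hessian as $F$ at every point of $S$. Then (10) holds.*

*(b) If (10) holds, then $F$ has a 5-extension from $S$.*

*(c) If (10) holds and $F$ is a conic barrier, then $F$ has a $C$-extension from $S$ for every $C>2$.*

*(d) If $N$ is bounded on $S$, in particular if $S$ is compact, then $F$ has a globally Lipschitz $C$-extension from $S$ for every $C>2$.*

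*Proof.* Translate the variable and add a constant, so that $x_0=0$ and $F(0)=-R$. The number $R\ge1$ will be chosen below. These changes do not affect $N$, $\Delta$ or the existence of extensions. The conjugate $\Phi=F^*$ now satisfies

$$\Phi(\nabla F(x))=\Delta(x)+R\ge R.$$

*Part (a).* Let $G$ be the given function and let $\Psi=G^*$. We may assume $C\ge2$. For $x\in S$ and $s=\nabla F(x)$, (P3) gives $\Psi(s)=\Delta(x)+R$, $\nabla\Psi(s)=x$ and $\nabla^2\Psi(s)=\nabla^2F(x)^{-1}$.

Choose a leading eigenvector $q$ of $\nabla^2F(x)$ with $|q|=|\nabla^2F(x)|^{1/2}/C$ and $q^{\mathsf T}x\le0$. It has norm $1/2$ at $s$ for the self-concordant function $(C^2/4)\Psi$. By (P2), the segment from $s$ to $s+q$ lies in the domain of $\Psi$, and $\Psi''[q]\le4/C^2\le1$ along it. Hence $\Psi(s+q)\le\Psi(s)+1$.

With $c_M=\max_{|y|\le M}G(y)$ we have $\Psi(\cdot)\ge M|\cdot|-c_M$. So both $M|s|$ and $M|s+q|$ are at most $\Delta(x)+R+1+c_M$. Since $N(x)=|s|+C|q|$,

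$$MN(x)\le(1+2C)\bigl(\Delta(x)+R+1+c_M\bigr).$$

As $M$ is arbitrary, this proves (10).

*Part (d).* Let $N\le N_0$ on $S$. We apply Lemma 1 with $H=\Phi$, $T=\nabla F(S)$ and

$$B_0(s)=-\log(1-|s|^2/M^2),\qquad D'=\Omega^*\cap\{|s|<M\}.$$

This $B_0$ is the standard self-concordant barrier for a ball, so $\Phi+B_0$ is self-concordant on $D'$. By (P2) and (P3), every point of $T^+$ has $|s|\le N_0$, and every unit direction at such a point has Euclidean length at most $2N_0$. Hence $T^+\subseteq D'$ and (6) holds when $M$ is large.

Take $B$ from Lemma 1 and let $G=(\Phi+B)^*$. It is finite and $M$-Lipschitz, because $\Phi+B$ is bounded below and $|s|<M$ on $D'$. It is $C$-self-concordant by (P3). From $B\ge0$ we get $G\le F$, with equality wherever $B(\nabla F(x))=0$. That includes an open set containing $S$.

*Parts (b) and (c).* Take $H$ from (7) and $r,U$ from (8). Let $D'=\{(s,\zeta)\in D:|s|<r(\zeta)\}$, which is open and convex. We proceed in three steps.

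*Step 1: choosing $\eta$ and $B_0$.* Along a line put $X=\ddot H^{1/2}$. Since $\zeta>0$ on $D$, inequality (3) gives $\tau\le X$.

For (b), let $\eta=1/100$ and $B_0=U/4$. Put $a=\sqrt3X/2$ and $b=V/2$. By Lemmas 2 and 3, the second derivative of $H+B_0$ is at least $a^2+b^2$, and its third derivative has size at most

$$\tfrac52X^3+\tfrac56XV^2+\tfrac12V^3=\frac{20}{3\sqrt3}\,a(a^2+b^2)+4b^3.$$

When $a^2+b^2=1$, this is at most $3.85a+4(1-a^2)<4.95$. So (2) holds with the constant $C_1=4.95$, and $C_1\sqrt{1+\eta}<5$.

For (c), let $B_0=U$ and require $R\ge\sqrt\nu/\eta$. For this paragraph only, write $x$ and $x_0$ in the original coordinates, with $\nabla F(x)=s$. Then $\dot\Phi=(x-x_0)^{\mathsf T}\dot s$, so (4) gives

$$|\dot\Phi|\le\|x-x_0\|_x\,\ddot\Phi^{1/2}\le(\sqrt\nu+|x_0||s|)X.$$

On $D'$ we have $|s|<\eta\zeta$, $\sqrt\nu<\eta\zeta$ and $g<\zeta$. By Lemma 2,

$$\tau\le\frac{|\dot g|+|\dot\Phi|}{\zeta}\le\theta X,\qquad\text{where }\ \theta=(2+|x_0|)\eta.$$

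When $X^2+V^2=1$, the second derivative of $H+B_0$ is at least $1-\theta^2$, and its third derivative has size at most $2+\frac{10}3\theta+2\theta^3$. Given $C>2$, we can therefore choose $\eta$ so small that (2) holds with a constant $C_1>2$ satisfying $C_1\sqrt{1+\eta}\le C$.

In both cases $H+B_0$ blows up at the boundary of $D'$, so it is $C_1$-self-concordant. The choices of $\eta$ and $C_1$ work for all exponents $p_j$ and all sufficiently large $R$.

*Step 2: choosing $R$ and the exponents.* Let

$$T=\{(s,\Phi(s)+\eta^{-3}):s\in\nabla F(S)\},$$

and fix a small $\gamma>0$. By (10), there are numbers $R_1<R_2<\cdots$ tending to infinity, with $R_1$ as large as we please, such that

$$N(x)\le\gamma\eta2^{-j-2}(\Delta(x)+R_j)\qquad\text{for all }x\in S\text{ and }j\ge1.$$

Set $R=R_1$, and choose $p_j\in[24/25,1)$ with $R_{j+1}^{p_j-1}\ge1/2$.

Let $z_0=(s_0,\zeta_0)\in T$ correspond to $x\in S$. Then $\zeta_0=\Delta(x)+R+\eta^{-3}$ lies in some interval $[R_j,R_{j+1})$, and so

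$$N(x)\le\gamma\eta2^{-j-1}\zeta_0\le\gamma\, r(\zeta_0).$$

Now take $z=(s,\zeta)\in E(z_0,1/2)$ and a direction that has unit norm at $z$. At $z_0$, every direction satisfies $\ddot H\ge\ddot\Phi\ge|\dot s|^2/|\nabla^2F(x)|$. With (P2) and (3), this gives

$$|s|\le N(x),\qquad|\dot s|\le2N(x),\qquad\zeta\ge\zeta_0/2,\qquad\tau\le1.$$

Since $r(\zeta)\ge r(\zeta_0)/2$, we have $|s|/r\le2\gamma$ and $|\dot s|/r\le4\gamma$. By (9), the vector $s/r$ and its first three derivatives are $O(\gamma)$. Hence $U$ and its first three derivatives are $O(\gamma^2)$. The implied constants are absolute.

For small $\gamma$, then, $T^+\subseteq D'$ and (6) holds with the $\delta$ belonging to $m=d+1$ and $C_1$. Lemma 1 supplies a function $B\ge0$, vanishing near $T$, such that $H+B$ is $C_1$-self-concordant on $D'$.

*Step 3: taking the conjugate.* We have $H=(1+\eta)\Phi+(\eta g-\eta^{-2}\log g)$. The term in the last parentheses takes its minimum $c_0$ at $g=\eta^{-3}$. Define

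$$\Psi=\frac{H+B-c_0}{1+\eta},\qquad G(x)=\Psi^*(x,0)=\sup_{(s,\zeta)\in D'}\{s^{\mathsf T}x-\Psi(s,\zeta)\}.$$

On $D'$ we have $H+B\ge\eta\zeta-\eta^{-2}\log\zeta$ and $|s|<r(\zeta)=o(\zeta)$. So $G$ is finite on $\mathbb R^d$. By (P1) and (P3), it is $C_1\sqrt{1+\eta}$-self-concordant.

Since $\Psi(s,\zeta)\ge\Phi(s)$, we have $G\le F$. For all $x$ in an open set containing $S$, the function $B$ vanishes at the point with $s=\nabla F(x)$ and $\zeta=\Phi(s)+\eta^{-3}$. At that point $\Psi(s,\zeta)=\Phi(s)$, and so $G(x)=F(x)$. $\square$

For conic barriers, convexity is thus the only obstruction.

**Corollary 1.** *Let $F$ be a conic barrier and let $C>2$. Then $F$ has a $C$-extension from $S$ if and only if some finite convex function on $\mathbb R^d$ has value $F(x)$ and subgradient $\nabla F(x)$ at every $x\in S$.*

*Proof.* A $C$-extension is such a function. Conversely, such a function is bounded on the ball of radius $M$ about $x_0$, and it lies above the tangent plane of $F$ at each $x\in S$. The maximum of that plane over the ball is $F(x_0)-\Delta(x)+M|\nabla F(x)|$. Together with (5), this gives (10). Now apply Theorem 2(c). $\square$

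### 4.3 An example

The inequality $C>2$ in Theorem 2(c) and Corollary 1 cannot be relaxed, even for the barrier that underlies empirical likelihood.

**Theorem 3.** *Let $F(x)=-\log x_1-\log x_2$, and let $S$ be the closed convex set $\{x:x_1>0,\ x_2\ge\exp(x_1^{-2})\}$. Then $F$ has a $C$-extension from $S$ for every $C>2$. No 2-self-concordant function on $\mathbb R^2$ equals $F$ on $S$.*

*Proof.* With $x_0=(1,1)$ we have $\Delta(x)=\sum_i(\log x_i+1/x_i-1)$. On $S$, this is at least $x_1^{-2}-1$, while $N(x)\le2/x_1+2$. So (10) holds and Theorem 2(c) applies.

Suppose that $G$ is self-concordant on $\mathbb R^2$ and equals $F$ on $S$. Their gradients also agree on $S$, which is the closure of its interior. The function $\Psi(a,b)=G^*(-a,-b)+2$ is then self-concordant, and

$$\Psi(a,b)=-\log(ab)\qquad\text{for }a>0,\ 0<b\le\exp(-a^2).$$

Fix $a\ge1$ and let $\beta=\exp(-4a^2)$. The point $(a,1/8)$ is the midpoint of $(2a-1,\beta)$ and $(1,1/4-\beta)$, both of which lie in the displayed region. By convexity, $\Psi(a,1/8)\le2a^2+1$, and the domain of $\Psi$ contains $\{a\}\times(0,1/8]$.

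On that segment, $(\partial_b^2\Psi)^{-1/2}$ has slope at most 1, and it equals $b$ for small $b$. Hence $\partial_b^2\Psi\ge b^{-2}$ throughout. So $\phi(b)=\Psi(a,b)+\log(ab)$ is convex. It vanishes near 0, and $\phi(1/8)\le4a^2$. Therefore $\phi(b)\le32a^2b$.

At $b=1/(8a^2)$ we obtain $\Psi(a,b)\le4+\log(8a)$. Consequently

$$G(-1,0)\ge a-G^*(-a,-b)\ge a-2-\log(8a).$$

Letting $a\to\infty$ contradicts the finiteness of $G$. $\square$

## 5 Extensions with the usual constant

For a conic barrier $F$ and a point $e\in\Omega$, define

$$S_e=\{x\in\Omega:-\nabla F(x)^{\mathsf T}e\le1\}.$$

This set contains $\nu e+K$, because $-\nabla F(x)^{\mathsf T}x=\nu$. It contains any given compact subset of $\Omega$ once $e$ is scaled down enough. For $F=-\log$ and $e=\epsilon$, it is $[\epsilon,\infty)$.

By (5), $N$ is bounded on $S_e$, so Theorem 2(d) gives every constant $C>2$. We now reach $C=2$ for two classes of barriers.

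### 5.1 Two classes of barriers

Write $\Phi=F^*$ and consider the following conditions.

**(A)** For every $x\in\Omega$, the matrix $\nabla^2F(x+te)$ is nonincreasing in $t\ge0$, in the positive semidefinite order.

**(B)** $\Phi$ has four continuous derivatives, and $\Phi^{(4)}(s)[q]\le6\,\Phi''(s)[q]^2$ for all $s\in\Omega^*$ and all $q$.

Condition (A) holds for the barriers with negative curvature of Nesterov and Tunçel (2016). Güler (1997) showed that these include $-\log p$ for every hyperbolic polynomial $p$ whose hyperbolicity cone is proper. Examples are $-\sum_i\log x_i$, $-\log\det$ and the second-order cone barrier.

Condition (B) holds for the entropic barrier of any proper cone $K$. This is the conic barrier with $\Phi(s)=\log\int_K\exp(s^{\mathsf T}x)\,dx$ and $\nu=d$ (Bubeck and Eldan, 2014). The derivatives of $\Phi$ along a line are the cumulants of a log-concave random variable $Y$. Eitan (2021, Theorem 4) shows that $\mathbb E(Y-\mathbb EY)^4\le9\operatorname{var}(Y)^2$ for every such $Y$, which is (B).

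**Theorem 4.** *Let $F$ be a conic barrier and let $e\in\Omega$. If (A) or (B) holds, then there is a 2-self-concordant function $G\le F$ on $\mathbb R^d$ that equals $F$ on $S_e$. Under (A), for any $k\ge3$ we may take*

$$G(x)=\min_{y\ge0}\Bigl\{F\Bigl(x+\frac{y^k}{u_y}\,e\Bigr)+\sum_{j=1}^k\frac{y^j}j-\log u_y\Bigr\},\qquad u_y=\sum_{j=0}^{k-1}y^j.\tag{11}$$

*Proof.* Let $u=-s^{\mathsf T}e$. In each case we will choose a convex $\psi$ with three continuous derivatives, such that $\psi=0$ on $(0,1]$ and $\psi(u)/u\to\infty$. Put

$$\Psi(s)=\Phi(s)+\psi(u),\qquad G=\Psi^*.$$

Then $G\le F$, with equality on $S_e$. From $\Phi(s)\ge-u-F(e)$ and (5), we see that $\Psi$ grows faster than linearly, so $G$ is finite. The function $\Psi$ has a positive definite Hessian and blows up at the boundary of $\Omega^*$. By (P3), it remains to prove (2) for $\Psi$ with $C=2$.

Take a direction $q$ with $\Phi''(s)[q]=1$. Put $b=-q^{\mathsf T}e/u$, $P=u^2\psi''(u)$ and $Q=u^3\psi'''(u)$. By (3), $|b|\le1$. Because $q$ can be replaced by $-q$, it is enough to show that

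$$\Phi'''(s)[q]+Qb^3\le2(1+Pb^2)^{3/2}.\tag{12}$$

*Case (A).* Let $\ell(u)=L_k^*(-u)$ and $\psi(u)=\ell(u)+1+\log u$. Then $\psi=0$ on $(0,1]$, and $\psi(u)/u\to\infty$ because $L_k$ is finite. By Theorem 1 and (P3), $\ell$ is self-concordant on $(0,\infty)$ with $\ell'''\le0$. Also $u^2\ell''\ge1$ by (3). Since $P=u^2\ell''-1$ and $Q=u^3\ell'''+2$,

$$P\ge0,\qquad2-2(1+P)^{3/2}\le Q\le2.$$

If $b\le0$, then

$$Qb^3\le2\bigl((b^2+Pb^2)^{3/2}-(b^2)^{3/2}\bigr)\le2\bigl((1+Pb^2)^{3/2}-1\bigr),$$

because $t^{3/2}$ has increasing increments. Adding $\Phi'''(s)[q]\le2$ gives (12).

If $b>0$, write $s=\nabla F(x)$ and $q=-\nabla^2F(x)h$. Then $\|h\|_x=1$ and $\Phi'''(s)[q]=F'''(x)[h]$. Decompose $h=w+te$ with $w^{\mathsf T}\nabla^2F(x)e=0$. By (4), $t\|e\|_x=bu/\|e\|_x\ge b$. Thus $t>0$ and $\|w\|_x^2\le1-b^2$. Condition (A) gives

$$\frac{d}{d\alpha}F'''(x)[w+\alpha e]=3\nabla^3F(x)[e,w+\alpha e,w+\alpha e]\le0.$$

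It follows that

$$\Phi'''(s)[q]\le F'''(x)[w]\le2(1-b^2)^{3/2}\le2-2b^3.$$

Since $Q\le2$, this gives (12).

To obtain (11), note that $L_k'(1-y)=-u_y$. So the tangent line to $\psi$ at $u_y$ is $u\mapsto t_yu-c_y$, where

$$t_y=1/u_y-(1-y)=y^k/u_y,\qquad c_y=L_k(1-y)-\log u_y.$$

As $\psi$ lies above that line, $G(x)\le F(x+t_ye)+c_y$ for all $y\ge0$. Now take $s=\nabla G(x)$ and choose $y$ with $u_y=\max(u,1)$. Then $\psi(u)=t_yu-c_y$ and $x=\nabla\Psi(s)=\nabla\Phi(s)-t_ye$, so equality holds for this $y$.

*Case (B).* Let $\psi=0$ on $(0,1]$ and $\psi''(u)=(1-1/u)^4$ for $u\ge1$. For $u\ge1$ we have $P=u^2(1-1/u)^4$ and $Q=4u(1-1/u)^3$. Hence $0\le Q\le4P^{3/4}$ for all $u$, and (12) is immediate when $b\le0$.

For $b>0$ we claim that

$$\Phi'''(s)[q]\le2-b^6.\tag{13}$$

The ray $s-tq$ leaves $\Omega^*$ at some $t_+\le1/b$. Let $\sigma(t)=\Phi''(s-tq)[q]^{-1/2}$. Then $\sigma(0)=1$ and $2\sigma'(0)=\Phi'''(s)[q]$. By (P2), $\sigma(t)\le t_+-t$.

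If $\sigma'(0)\le0$, then (13) is clear. Otherwise $\sigma'$ has a first zero $t_1\in(0,t_+)$. Condition (B) says that $\sigma\sigma''\ge-3(1-\sigma'^2)$. So on $[0,t_1]$,

$$\Bigl(\frac{1-\sigma'^2}{\sigma^6}\Bigr)'=-\frac{2\sigma'}{\sigma^7}\bigl(\sigma\sigma''+3(1-\sigma'^2)\bigr)\le0.$$

Therefore $2(1-\sigma'(0))\ge1-\sigma'(0)^2\ge\sigma(t_1)^{-6}\ge b^6$, which is (13).

By the arithmetic-geometric mean inequality, $Qb^3\le4(Pb^2)^{3/4}(b^6)^{1/4}\le3Pb^2+b^6$. The left side of (12) is thus at most $2+3Pb^2\le2(1+Pb^2)^{3/2}$. $\square$

For $F=-\log$ and $e=\epsilon$, case (A) gives $\Psi(s)=L_k^*(\epsilon s)+\log\epsilon$. Then $G(x)=L_k(x/\epsilon)-\log\epsilon$, which for $k=4$ is exactly Owen's function.

### 5.2 Computation

Return to problem (1) with a conic barrier $F$, and set $e=x_0/\nu$. Let $G$ be an extension from $S_e$, taken from Theorem 4 when (A) or (B) holds and from Theorem 2(d) otherwise. Then $G(x_0+Z\lambda)$ is finite for all $\lambda$ and inherits the self-concordance constant of $G$.

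This function has the same infimum and the same minimizers as $f$, whatever $Z$ is. If $f$ is unbounded below, that follows from $G\le F$. Otherwise $f$ has a minimizer, by (P3). At the corresponding point $x=x_0+Z\lambda$ we have $Z^{\mathsf T}\nabla F(x)=0$, and so

$$-\nabla F(x)^{\mathsf T}x_0=-\nabla F(x)^{\mathsf T}x=\nu.$$

Thus $x\in S_e$. There $G$ touches $F$ from below, so their values and gradients agree, and the claim follows from strict convexity. For empirical likelihood, the condition $x\in S_e$ says that the weights are positive and sum to at most one.

Evaluating (11) takes one scalar minimization. If $z=x+t_ye$ at the optimal $y$, and $u=-\nabla F(z)^{\mathsf T}e$, then (P3) gives

$$\nabla G(x)=\nabla F(z),\qquad\nabla^2G(x)^{-1}=\nabla^2F(z)^{-1}+\psi''(u)\,ee^{\mathsf T}.$$

A Newton step for the extension therefore needs only the derivatives of the original barrier and a rank one update.

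## 6 Conclusions

A self-concordant function, as defined in Section 3, extends from a set $S$ with some finite constant exactly when (10) holds, and the constant 5 then suffices. The constant can be brought arbitrarily close to 2 for compact sets, and for conic barriers on every set satisfying (10). The latter statement is false at 2. On the sets $S_e$, hyperbolic and entropic barriers extend with no loss.

Two questions are left open. We do not know whether 5 can always be replaced by every $C>2$, or whether $C=2$ is always attainable for compact $S$. The extensions in Theorem 2 rely on a cutoff function and are offered as existence results. Those in Theorem 4 are the ones suited to computation.
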